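# The Postulates of Synchronous TeamQueue Contraction: Ackermann-Complete at Two Steps, Undecidable at Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Booth and Chandler extend the Harper Identity to iterated belief change by means of *TeamQueue* combinators, and thereby derive several postulates for contraction from the Darwiche–Pearl postulates for revision. We ask how far such derivations can be taken. By a postulate we mean a truth-functional compound of inclusions between belief sets, and validity is taken over all finitely generated propositional languages. For the TeamQueue family as a whole, validity is coNP-complete. Its distinguished member, the Synchronous TeamQueue combinator, behaves very differently, whether revision ranges over all Darwiche–Pearl operators or is fixed to be lexicographic. For postulates involving at most two successive changes, validity is decidable but Ackermann-complete, and the size of a smallest counterexample has no primitive recursive bound. With three successive changes, validity is $\Pi^0_1$-complete, so that no effective proof system yields exactly the valid postulates. The source of these bounds is that a synchronous contraction runs a counter along the plausibility ordering.

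## 1 Introduction

The Harper Identity [Harper, 1976] turns principles of single-step revision into principles of single-step contraction. Booth and Chandler [2016] obtained a counterpart for iterated change, in which the plausibility ordering after contraction by $A$ is a combination of the prior ordering and the ordering after revision by $\neg A$. For any of their *TeamQueue* combinators, the revision postulates of Darwiche and Pearl [1997] then yield the contraction postulates of Chopra *et al.* [2008], as well as Principled Factored Intersection.

One combinator, *Synchronous TeamQueue* (STQ), has received special attention. It corresponds to rational closure [Booth and Chandler, 2019] and has since been applied to parallel contraction [Chandler and Booth, 2025]. Its further commitments are less well understood. The original paper leaves open both the appeal of its characteristic principle and the characterisation of *STQ-lex contraction*, the operator it produces from lexicographic revision. A natural improvement on that paper would be a method for finding *all* the postulates that STQ delivers.

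There are precedents for such a method. Natural and lexicographic revision have complete sets of reduction axioms [van Benthem, 2007]. Natural and priority contraction have been characterised by ordinary postulates, although for lexicographic contraction the same authors resorted to numerical ranks [Ramachandran *et al.*, 2012]. The published lower bounds that we know of concern other questions. One is inference from a given sequence of changes, which lies in $\Delta^p_2$ for a wide range of operators [Liberatore, 2021]. Another is whether a class of single-step operators can be singled out by finitely many postulates [Turán and Yaggie, 2015].

Here we determine when a method of the desired kind exists and what it costs. After defining postulates and their validity over finitely generated languages (Section 2), we observe that validity for the whole TeamQueue family is coNP-complete (Section 3). We then describe STQ contraction by a recurrence (Section 4), and use it to make postulates count levels of plausibility (Section 5). This leads to the main results (Section 6). Under either Darwiche–Pearl or lexicographic revision, validity for STQ is as hard as Petri net reachability, and no harder, for postulates with two successive changes. With three it is undecidable. We close with some open questions. All proofs are given in the appendix.

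## 2 Preliminaries

We work with a propositional language generated by finitely many atoms, with set of worlds $W$, and often identify a sentence with its set of models. Each belief state $\Psi$ has a total preorder (*tpo*) $\preceq_\Psi$ on $W$, which we also write as a sequence of nonempty *levels* $\langle S_1,\dots,S_m\rangle$, the most plausible first. The models of the belief set $[\Psi]$ are the worlds in $S_1$. The *rank* $r_\Psi(A)$ is the least $i$ such that $S_i$ meets $A$, or $\infty$ if $A$ is inconsistent.

Revision $*$ and contraction $\div$ take a state and a sentence to a state, with equivalent sentences giving the same result. Revision is assumed to satisfy the semantic conditions of Darwiche and Pearl:

- **(MIN)** If $A$ is consistent, then $\min(\preceq_{\Psi*A},W)=\min(\preceq_\Psi,A)$.
- **(CR∗1, CR∗2)** $\preceq_{\Psi*A}$ agrees with $\preceq_\Psi$ within $A$ and within $\neg A$.
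- **(CR∗3)** If $w\in A$, $w'\notin A$ and $w\prec_\Psi w'$, then $w\prec_{\Psi*A}w'$.
- **(CR∗4)** If $w\in A$, $w'\notin A$ and $w\preceq_\Psi w'$, then $w\preceq_{\Psi*A}w'$.

In particular, an inconsistent input leaves the tpo unchanged. Revision is *lexicographic* if it puts every $A$-world strictly below every $\neg A$-world. Contraction is given by

- **(COMBI)** $\preceq_{\Psi\div A}\;=\;\preceq_\Psi\oplus\preceq_{\Psi*\neg A}$,

where $\oplus$ is a *TeamQueue combinator*. This means that, for each pair $\preceq_1,\preceq_2$, there is a sequence of nonempty sets $a(i)\subseteq\{1,2\}$, with $a(1)=\{1,2\}$, from which the output is built level by level. Level $i$ is the union, over $j\in a(i)$, of the sets of $\preceq_j$-minimal worlds among those not yet placed. The combinator $\oplus_{\rm STQ}$ has $a(i)=\{1,2\}$ throughout.

We use three results of Booth and Chandler [2016, Propositions 4, 7 and 10]:

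- **(F1)** A tpo $\preceq$ can be built from $\preceq_1,\preceq_2$ in this way iff, for every $S\subseteq W$, $\min(\preceq,S)$ is $\min(\preceq_1,S)$, $\min(\preceq_2,S)$ or their union, and for $S=W$ it is the union.
- **(F2)** $\preceq_{\Psi\div A}$ agrees with $\preceq_\Psi$ within $A$ and within $\neg A$.
- **(F3)** With *natural* revision, which promotes the minimal input worlds and changes nothing else, $\oplus_{\rm STQ}$ gives *natural* contraction. This makes $\min(\preceq_\Psi,W)\cup\min(\preceq_\Psi,\neg A)$ the first level and changes nothing else.

*Priority* contraction results from lexicographic revision when $a(i)=\{2\}$ for all $i>1$.

A *system* consists of a language, a set of states and operations as above. We write $\mathsf{TQ}$ for the class of all systems, $\mathsf{STQ}$ for those that use $\oplus_{\rm STQ}$, and $\mathsf{STQL}$ for those that use $\oplus_{\rm STQ}$ and lexicographic revision.

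**Definition 1.** A *state term* is an expression $\Psi\circ_1A_1\cdots\circ_dA_d$, where each $\circ_i$ is $*$ or $\div$ and each $A_i$ is a Boolean combination of schematic letters. *Belief terms* are built from expressions $[\Phi]$ and $\mathrm{Cn}(B)$, with $\Phi$ a state term and $B$ a Boolean combination of letters, using $\cap$ and $\mathrm{Cn}(\cdot\cup\cdot)$.

A *postulate* is a truth-functional compound of inclusions between belief terms. It is a *$d$-step* postulate if each of its state terms has at most $d$ operations. It is a *membership* postulate if all its inclusions have the form $\mathrm{Cn}(B)\subseteq[\Phi]$, that is, $B\in[\Phi]$.

**Definition 2.** A postulate is *valid* in a class of systems if it is true in every system of the class, at every state, under every assignment of sentences to its letters.

The number of atoms is thus finite in each system, but is not bounded across a class. The Darwiche–Pearl postulates, those of Chopra *et al.* and Principled Factored Intersection are all two-step postulates. So is the principle that Booth and Chandler found to be too strong:

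- **(EHI)** $[\Psi\div A*B]=[\Psi*B]\cap[\Psi*\neg A*B]$.

Finally, a *vector addition system with states* (VASS) is a finite automaton whose transitions add integer vectors to a tuple of counters, which must stay nonnegative. Reachability between two given configurations of a VASS is Ackermann-complete. The upper bound is due to Leroux and Schmitz [2019], and the lower bound to Czerwiński and Orlikowski [2021] and Leroux [2021]. The class in question is closed under complement and under primitive recursive reductions, which are the reductions used to define hardness. Its hard problems have no primitive recursive algorithm [Schmitz, 2016].

## 3 A small counterexample result

Postulates are usually refuted with a handful of worlds. For the TeamQueue family as a whole, and for its two familiar special cases, few worlds always suffice.

**Proposition 1.** *Consider $\mathsf{TQ}$, or the systems with natural revision and natural contraction, or those with lexicographic revision and priority contraction. In each class, an invalid postulate of length $n$ has a counterexample with $O(n^2)$ worlds, and validity is coNP-complete. This holds with no limit on the number of steps.*

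The argument is of a kind familiar from conditional logic [Friedman and Halpern, 1994]: keep a few witnessing worlds and delete the rest. It fails for STQ-lex contraction, because deleting a level from one queue changes which levels of the two queues are served together.

## 4 Synchronous contraction as a counter

Fix a state $\Psi$ of a system in $\mathsf{STQ}$, and a sentence $A$ such that $A$ and $\neg A$ are both consistent. Intersecting the levels of $\Psi$ with $A$ and discarding empty sets gives the *layers* $A_1,A_2,\dots$, in increasing order. The layers $N_1,N_2,\dots$ of $\neg A$ are defined likewise.

Revision by $\neg A$ and contraction by $A$ only change how these two lists are interleaved. An interleaving is specified by saying how many $A$-layers lie below each $N_x$:

| State | $A$-layers strictly below $N_x$ | $A$-layers weakly below $N_x$ |
|---|---|---|
| $\Psi$ | $p(x)$ | $p^+(x)$ |
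| $\Psi*\neg A$ | $g(x)$ | $g^+(x)$ |
| $\Psi\div A$ | $h(x)$ | $h^+(x)$ |

Put $g^+(0)=h^+(0)=0$. The admissible revised tpos correspond exactly to the pairs $g,g^+$ satisfying

- **(REV)** $g^+(x-1)\le g(x)\le g^+(x)\le g(x)+1$, $\quad g^+(1)=0$, $\quad g^+(x)\le p^+(x)$, $\quad g(x)\le p(x)$.

The first condition says that we have an interleaving. The other three express MIN, CR∗3 and CR∗4 respectively.

**Proposition 2.** *For every layer $N_x$,*
$$h(x)=\max\{h^+(x-1),\,g(x)\},\qquad h^+(x)=\min\{h(x)+1,\,p^+(x)\}.$$

Lexicographic revision is the case $g=g^+=0$, and here there is a useful reformulation. Let $\alpha(i)$ and $\nu(i)$ be the numbers of levels among $S_1,\dots,S_i$ that meet $A$ and $\neg A$ respectively. Put $\delta(i)=1$ if $S_i\subseteq A$, $\delta(i)=-1$ if $S_i\subseteq\neg A$, and $\delta(i)=0$ otherwise. Define the *backlog* of $A$ by
$$q(0)=0,\qquad q(i)=\max\{0,\;q(i-1)+\delta(i)\}.$$
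This is Lindley's [1952] recurrence for a single-server queue.

**Proposition 3.** *Suppose that $S_i\cap\neg A$ is nonempty and lies strictly below all $A$-worlds in $\Psi*\neg A$. If $q(i-1)+\delta(i)\ge0$, then in $\Psi\div A$ this layer is tied with $A_{\alpha(i)-q(i)}$. Otherwise it lies strictly above the first $\alpha(i)$ layers of $A$ and strictly below the others.*

Under lexicographic revision the hypothesis holds for every layer of $\neg A$, so this describes STQ-lex contraction completely.

**Example 1.** Let $\Psi$ have levels $\langle\{a_1\},\{a_2\},\{a_3,n_1\},\{n_2\},\{n_3\},\{n_4\},\{a_4\}\rangle$ and let $A=\{a_1,\dots,a_4\}$. The backlog runs $1,2,2,1,0,0,1$, with a failed decrement at $n_4$. So STQ-lex contraction by $A$ gives $\langle\{a_1,n_1\},\{a_2,n_2\},\{a_3,n_3\},\{n_4\},\{a_4\}\rangle$.

Each sentence has its own backlog. A postulate that mentions several contractions of one state therefore speaks about several counters driven by a common sequence of instructions. Our next task is to control that sequence.

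## 5 Counting with postulates

For a state term $\Phi$, write $X\le_\Phi Y$ for $\neg X\notin[\Phi*(X\vee Y)]$. This holds iff $X$ is consistent and $r_\Phi(X)\le r_\Phi(Y)$. Write $<_\Phi$ and $\approx_\Phi$ for the strict and symmetric parts. Consistency of $X$ is expressed by $X\le_\Psi X$.

Let $\#_\Phi(X,E)$ be the number of levels of $\Phi$ that meet $X$ and have index less than $r_\Phi(E)$. We measure this number against the rank of a marker $M$. With $A=\neg(X\vee E)$, consider the conjunction

- **(MEAS$_\Phi(M;X,E)$)** $\quad M<_\Phi X\vee E$, $\quad E<_{\Phi*\neg A}A$, $\quad M\wedge A\approx_{\Phi\div A}E$.

The middle conjunct ensures that revision behaves lexicographically as far as the minimal $E$-worlds. We call conjuncts of this kind *guards*. Now write
$$\#_\Phi(X,E)\doteq\#_\Phi(Y,F)$$
for the conjunction of MEAS$_\Phi(M;X,E)$ and MEAS$_\Phi(M;Y,F)$, where $M$ is a letter used nowhere else. This is a membership postulate with two more steps than $\Phi$.

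**Proposition 4.** *(a) In $\mathsf{STQ}$, if $\#_\Phi(X,E)\doteq\#_\Phi(Y,F)$ holds, then the two numbers are equal.*

*(b) In $\mathsf{STQL}$, suppose that $E$ and $F$ are consistent, both numbers equal $k$, and $r_\Phi(X\vee E\vee Y\vee F)>k+1$. Then $\#_\Phi(X,E)\doteq\#_\Phi(Y,F)$ holds for some value of $M$.*

With this we can force a stretch of levels to spell a word. Let $K$ be a finite alphabet. Take letters $E$ and $C_c,Z_c$ for $c\in K$, put $T=\bigvee_cC_c$, and write $\#$ for $\#_\Psi$. Let **TAPE** be the conjunction of the following:

- **(T1)** $E$ and the sentences $C_c$ are pairwise inconsistent.
- **(T2)** $T<_\Psi E$, $\quad E<_{\Psi*\neg T}T$, $\quad T\approx_{\Psi\div T}E$.
- **(T3)** For each $c$: $\quad\#(Z_c,T)\doteq\#(C_c,E)$, $\quad\#(Z_c\vee(T\wedge\neg C_c),E)\doteq\#(T,E)$.

For a further letter $P$, we also use

- **(SPLIT$(P)$)** $\quad\#(T\wedge P,E)\doteq\#(T,E)$, $\quad\#(T\wedge\neg P,E)\doteq\#(T,E)$, $\quad E\wedge P\approx_\Psi E\wedge\neg P$.

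The intended interpretation is the *standard model* of a nonempty word $c_1\cdots c_n$. Choose $b\ge2n+2$ such that $e=b+n$ is a power of two. Take a system in $\mathsf{STQL}$ with $W=\{1,\dots,e\}\times\{0,1\}$, and a state with levels $S_i=\{i\}\times\{0,1\}$. Let $E=S_e$, and let $C_c$ be the union of the levels $S_{b+j-1}$ with $c_j=c$. For $0\le s\le n$, put
$$P_s=\{(i,1):1\le i\le e\}\cup\{(i,0):b-s\le i<b\}.$$

**Proposition 5.** *(a) Suppose that TAPE holds in a system in $\mathsf{STQ}$, and let $b=r_\Psi(T)$ and $e=r_\Psi(E)$. Then $b<e<\infty$, and each of $S_b,\dots,S_{e-1}$ is contained in exactly one $C_c$. If SPLIT$(P)$ also holds, then each of $S_b,\dots,S_{e-1}$, as well as $S_e\cap E$, meets both $P$ and $\neg P$.*

*(b) In a standard model, TAPE and each SPLIT$(P_s)$ hold for suitable values of the auxiliary letters.*

In the situation of (a), we call $S_b,\dots,S_{e-1}$ the *tape*, and say that a tape level *carries* $c$ if it is contained in $C_c$.

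## 6 Two steps and three steps

Take the symbols on the tape to be vectors with entries in $\{-1,0,1\}$. For each coordinate, a splitting sentence $P$ lets us define a sentence whose values $\delta(i)$ along the tape are the entries in that coordinate. One equation of counts says that these entries sum to zero. One contraction checks that the final backlog is zero. Together they imply that no partial sum is negative.

**Theorem 1.** *For every class $\mathcal K$ with $\mathsf{STQL}\subseteq\mathcal K\subseteq\mathsf{STQ}$, validity of two-step postulates in $\mathcal K$ is Ackermann-hard.*

For the two extreme classes, the bound is exact.

**Theorem 2.** *Validity of two-step postulates is decidable and Ackermann-complete, both in $\mathsf{STQ}$ and in $\mathsf{STQL}$.*

The closest technical precedent is the theorem of Baumann *et al.* [2023] that reachability remains Ackermann-complete when decrementing a zero counter leaves it at zero. Two devices in our proofs also occur in theirs: excluding failed decrements by a check on totals, and freezing a counter at a guessed minimum. The work specific to our setting lies in forcing a postulate to describe a run and, for Theorem 2, in reducing an arbitrary Darwiche–Pearl revision to a bounded number of parameters.

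A third step adds a new ability. If $P$ splits every tape level, then its backlog has a constant value $s$ along the tape. Contraction by $P$ then ties the $P$-half of level $i$ to the $\neg P$-half of level $i+s$. By counting in the *resulting* state, we can compare symbols that lie $s$ positions apart. Two such shifts give a grid.

**Theorem 3.** *For every class $\mathcal K$ with $\mathsf{STQL}\subseteq\mathcal K\subseteq\mathsf{STQ}$, validity of three-step membership postulates in $\mathcal K$ is $\Pi^0_1$-hard. In $\mathsf{STQ}$ and in $\mathsf{STQL}$, validity of $d$-step postulates is $\Pi^0_1$-complete for every $d\ge3$.*

By Proposition 1, a counterexample in $\mathsf{TQ}$ never needs more than $2\log_2n+O(1)$ atoms. For the synchronous combinator we have instead:

**Corollary 1.** *In each of $\mathsf{STQ}$ and $\mathsf{STQL}$:*

*(a) There is no primitive recursive $f$ such that every invalid two-step postulate of length $n$ has a counterexample with at most $f(n)$ atoms. For three-step postulates there is no computable such $f$.*

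*(b) No proof system with a recursively enumerable set of theorems proves exactly the valid three-step membership postulates.*

For $\mathsf{STQL}$, the lower bounds also hold for postulates that mention only contraction. The guards then reduce to consistency statements, and $X\le_\Phi Y$ is equivalent to $\neg X\notin[\Phi\div\neg(X\vee Y)]$. The one remaining revision term, in the proof of Theorem 1, has the form $[\Psi*C]$ with $C$ consistent, and this equals $\mathrm{Cn}([\Psi\div\neg C]\cup\mathrm{Cn}(C))$.

## 7 Conclusions

Booth and Chandler's derivations of contraction postulates can be extended to a decision procedure for the TeamQueue family as a whole. For STQ, with Darwiche–Pearl or lexicographic revision, they can be so extended for two-step postulates, at a necessarily Ackermannian cost, and no further.

These results concern finding the postulates that an operator satisfies. They do not say that no finite list of conditions can single the operator out. Booth and Chandler's Parity condition helps to do that for STQ, and Proposition 3 does it numerically for STQ-lex. They do show that no effective calculus can derive exactly the three-step consequences of such a characterisation over finitely generated languages.

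We leave two questions open. First, the proof of Theorem 1 uses one statement that is not a membership statement, namely $[\Psi*C]\subseteq\mathrm{Cn}(C)$, a form that also occurs in Booth and Chandler's triviality result for EHI. Two-step membership postulates are decidable by Theorem 2, but we have not determined their complexity. Second, it would be interesting to classify the other fixed sequences $a(i)$, beginning with the one that serves the two queues alternately.

## Appendix

**Proposition 1** (small counterexamples).

**Proof.** Let $\varphi$ have length $n$. Close its set of state terms under deleting the last operation and under replacing a final $\div A$ by $*\neg A$. This gives $O(n)$ terms. A *table* for $\varphi$ consists of a set $W$ whose size is a power of two, a subset of $W$ for each letter, and a tpo for each of these terms, such that:

1. Terms with the same sequence of operations and input sets have the same tpo.
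2. Each revision step satisfies MIN and CR∗1–4.
3. The tpo of each $\Phi\div A$ is a TeamQueue combination of those of $\Phi$ and $\Phi*\neg A$, and equal pairs of tpos give equal results.

For a narrower class, including $\mathsf{STQ}$ and $\mathsf{STQL}$, we also require the prescribed operators to be used.

Every counterexample gives a table that falsifies $\varphi$. Conversely, every table extends to a system. Take the states to be finite sequences of operations with input sets, and use the tpos of the table where it supplies them. Elsewhere use the prescribed operators. Where none is prescribed, use lexicographic revision, and the combinator that agrees with the table on its pairs and with $\oplus_{\rm STQ}$ on all others.

Now take a falsifying table for one of the three classes in the proposition. Choose $W'\subseteq W$ containing:

- a minimal world of each tpo;
- a world witnessing each false inclusion in $\varphi$;
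- a world distinguishing each pair of different input sets;
- two worlds distinguishing each pair of different tpos.

Add worlds of $W$ until $|W'|$ is a power of two. Then $|W'|=O(n^2)$. Restrict the table to $W'$.

The first level of each tpo, and hence the model set of each belief term, is simply intersected with $W'$. So every inclusion in $\varphi$ keeps its truth value. MIN survives because $W'$ meets $\min(\preceq_\Phi,A)$ for each term $\Phi*A$ with $A$ consistent. CR∗1–4 clearly survive. Conditions 1 and 3 survive by F1, and because different inputs and different tpos remain different. Each named operator is specified by its first level together with a pairwise rule for the other worlds, so it too commutes with this restriction.

A table can be checked in polynomial time, with condition 3 checked by replaying the construction. So validity is in coNP. It is coNP-hard because $B\in[\Psi]$ is valid iff $B$ is a tautology. ∎

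**Proposition 2** (the recurrence for $h$ and $h^+$).

**Proof.** The two input tpos agree within $A$ and within $\neg A$. So at every stage the worlds already placed form $N_1,\dots,N_{x-1}$ and $A_1,\dots,A_y$ for some $x,y$, and each tpo offers $N_x$, $A_{y+1}$ or their union for the next level.

Just after $N_{x-1}$ is placed (or at the start, if $x=1$), we have $y=h^+(x-1)$. While $y<g(x)$, REV gives $y<p(x)$ too, so both tpos offer only $A_{y+1}$. As soon as $y\ge g(x)$, the offer of the revised tpo includes $N_x$, which is therefore placed. This proves the formula for $h(x)$.

At that stage $A_{y+1}$ is placed as well iff $y+1\le p^+(x)$ or $y+1\le g^+(x)$. By REV, this holds iff $y+1\le p^+(x)$. Also $h(x)\le p^+(x)$, by REV and induction on $x$. The formula for $h^+(x)$ follows. ∎

**Proposition 3** (the backlog).

**Proof.** The hypothesis gives $g(x)=0$, and hence $h(x)=h^+(x-1)$, for all $x\le\nu(i)$. We show by induction that
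$$q(j)=\alpha(j)-h^+(\nu(j))\qquad(0\le j\le i).$$
Both sides are zero for $j=0$. If $S_j\subseteq A$, both increase by one. Otherwise let $x=\nu(j)$. Then $p^+(x)=\alpha(j)$ and $\delta(j)=\alpha(j)-\alpha(j-1)-1$, so
$$\alpha(j)-(h(x)+1)=q(j-1)+\delta(j).$$
By Proposition 2, $\alpha(j)-h^+(x)$ is the maximum of this number and zero, which is $q(j)$.

Now take $j=i$. If the displayed number is nonnegative, then $h^+(x)=h(x)+1$, so $N_x$ is tied with the $A$-layer numbered $h^+(x)=\alpha(i)-q(i)$. Otherwise $h(x)=h^+(x)=\alpha(i)$. ∎

**Proposition 4** (equations between counts).

**Proof.** Assume the first two conjuncts of MEAS$_\Phi(M;X,E)$. We show that the third holds iff $r_\Phi(M)=\#_\Phi(X,E)+1$.

Put $m=r_\Phi(M)$ and $x_0=\#_\Phi(X,E)+1$. The first $m$ levels lie within $A$, so they are $A_1,\dots,A_m$, and $p^+(x)\ge m$ for every $x$. The minimal $(M\wedge A)$-worlds lie in $A_m$, and the minimal $E$-worlds lie in $N_{x_0}$. The guard gives $g(x)=0$ for $x\le x_0$.

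By Proposition 2, $h(x)=x-1$ and $h^+(x)=x$ for all $x\le\min\{m,x_0\}$. So for these $x$, contraction ties $N_x$ with $A_x$. It follows that it ties $N_{x_0}$ with $A_m$ iff $m=x_0$.

This proves (a). For (b), let $M$ be level $k+1$ of $\Phi$. The first conjuncts hold by the assumption on ranks, and the guards hold because revision is lexicographic. ∎

**Proposition 5** (the tape).

**Proof.** Regarding (a): T2 gives $b<e<\infty$. Apply Proposition 2 with $A=T$. The first $b-1$ levels are $N_1,\dots,N_{b-1}$, and $p^+$ vanishes on them, so $h^+(b-1)=0$. The minimal $E$-worlds lie in some $N_{x_0}$ with $x_0\ge b$, so the guard gives $g(b)=0$. Since $p^+(b)\ge1$, contraction by $T$ ties $N_b$ with $A_1$. The last conjunct of T2 now gives $x_0=b$. Hence none of $S_b,\dots,S_{e-1}$ meets $\neg T$.

The levels counted by $\#(Z_c,T)$ lie below $S_b$, while those counted by $\#(T\wedge\neg C_c,E)$ are on the tape. So T3 and Proposition 4 give
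$$e-b=\#(Z_c\vee(T\wedge\neg C_c),E)\ \ge\ \#(C_c,E)+\#(T\wedge\neg C_c,E).$$
Each of the $e-b$ tape levels contributes at least one to the right-hand side, so none contributes two. Thus a tape level that meets $C_c$ is contained in it, and $c$ is unique by T1. The claim about SPLIT follows directly from its three conjuncts.

Regarding (b): If $c$ occurs $n_c$ times in the word, let $Z_c$ be the union of the $n_c$ levels immediately below $S_b$. All the required numerical equations are then true. Every count is at most $n$, and every sentence involved has rank at least $b-n>n+1$, so Proposition 4(b) supplies the markers. T2 holds by the computation in (a). The remaining conjuncts are immediate. ∎

**Theorem 1** (two steps: the lower bound).

**Proof.** We reduce from the following problem. We are given a set $K\subseteq\{-1,0,1\}^d$ and an element $c_0\in K$. Call a word over $K$ *good* if it contains $c_0$ exactly once, all its prefix sums are nonnegative in every coordinate, and its total sum is zero. The question is whether a good word exists.

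VASS reachability reduces to this problem in exponential time. By adding states and subdividing transitions, we may assume that all updates have entries in $\{-1,0,1\}$, that no transition is a self-loop, and that the counters are zero in the source and target. Add a coordinate for each state, and let each transition subtract one at its source state and add one at its target state. Add a vector $c_0$ that only increments the initial state, and a vector that only decrements the final state. Every vector other than $c_0$ decrements a state coordinate. So a good word consists precisely of $c_0$, a run from source to target, and the final vector.

Given $K$ and $c_0$, define for each coordinate $j$
$$U_j=\bigvee_{c(j)=1}C_c,\qquad D_j=\bigvee_{c(j)=-1}C_c,\qquad B_j=U_j\vee(P\wedge\neg D_j).$$
Let $\chi$ be the conjunction of TAPE, SPLIT$(P)$ and the following, for every $j$:

- **(V1)** $C_{c_0}<_\Psi E$, $\quad[\Psi*C_{c_0}]\subseteq\mathrm{Cn}(C_{c_0})$.
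- **(V2)** $\#(U_j,E)\doteq\#(D_j,E)$.
- **(V3)** $E\wedge\neg P<_{\Psi*\neg B_j}B_j$, $\quad E\wedge P\approx_{\Psi\div B_j}E\wedge\neg P$.

Then $\neg\chi$ is a two-step postulate. We show that it is valid in $\mathcal K$ iff there is no good word.

*From a model of $\chi$ to a good word.* Suppose that $\chi$ holds in a system in $\mathsf{STQ}$, and consider the word on the tape. By V1, all $C_{c_0}$-worlds lie in one level, and that level is on the tape. So $c_0$ occurs exactly once. By V2, the total sum is zero.

Fix $j$, and consider $\delta$ and $q$ for $B_j$. By Proposition 5, a tape level carrying $c$ has $\delta=c(j)$. On $E$, the sentence $B_j$ agrees with $P$, so $\delta(e)=0$. By the guard in V3 and Proposition 3, contraction ties the minimal $(E\wedge\neg P)$-worlds with the $B_j$-layer numbered $\alpha(e)-q(e)$. The minimal $(E\wedge P)$-worlds lie in the layer numbered $\alpha(e)$. So the second conjunct of V3 says exactly that $q(e)=0$.

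Since $q(i)\ge q(i-1)+\delta(i)$ and $q\ge0$, every suffix of the word has sum at most $q(e)=0$ in coordinate $j$. As the total is zero, every prefix sum is nonnegative. Hence the word is good.

*From a good word to a model of $\chi$.* Take its standard model, with $P=P_0$. TAPE and SPLIT hold by Proposition 5, V1 is immediate, and V2 holds by Proposition 4(b). The backlog of $B_j$ is zero below the tape. Along the tape it equals the prefix sum in coordinate $j$, since these sums are nonnegative. So $q(e)=0$ and V3 holds. This is a counterexample to $\neg\chi$ in $\mathsf{STQL}$. ∎

For Theorem 2 we need a lemma on words. A *weight* on a finite alphabet $\Sigma$ is a map $\lambda:\Sigma\to\{-1,0,1\}$. For a word $\ell_1\cdots\ell_m$, put $\lambda[j]=\sum_{i\le j}\lambda(\ell_i)$. A *window minimum* is a number $\min_{u\le j\le v}\lambda[j]$, where $0\le u\le v\le m$. Prefix sums are the case $u=v$.

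**Lemma 1.** *Suppose we are given weights $\lambda_1,\dots,\lambda_k$ and an existential formula $\theta$ of linear integer arithmetic. We ask whether there are a word and $k$ windows such that $\theta$ holds of the length of the word, the endpoints of the windows and the corresponding window minima. This problem reduces to VASS reachability in elementary time.*

**Proof.** The VASS guesses the word one symbol at a time, and must finish with all counters at zero. For each weight $\lambda$, it guesses moments $u\le j\le v$, recording in its state which have passed.

One counter is loaded with an arbitrary value at $u$, follows $\lambda$ until $j$, and is never touched again. A second starts from zero at $j$, follows $\lambda$ until $v$, and may afterwards be decremented freely. The first must be zero at $j$. So each counter, while it follows $\lambda$, has value $\lambda[i]-\lambda[j]$ at moment $i$. Hence these guesses can succeed iff $\lambda[j]$ is the minimum over the window.

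Further counters, which are only incremented while the word is read, record $u$, $v$, the length of the word, and the numbers of symbols of weight $1$ and of weight $-1$ up to $j$.

It remains to test $\theta$ on the recorded values. Rewrite it as a disjunction of existentially quantified systems of equations over $\mathbb N$, with nonnegative coefficients on both sides. The VASS chooses a system and uses one counter for each side of each equation. It adds the constants, transfers the recorded values with their coefficients, and supplies the quantified variables by loops. Finally it decrements the two sides of each equation together. All counters can reach zero iff the system has a solution. ∎

**Theorem 2** (two steps: the upper bound).

**Proof.** By Theorem 1, it suffices to reduce invalidity to VASS reachability in elementary time. Let $\varphi$ be a two-step postulate with $k$ letters. We treat $\mathsf{STQ}$ first.

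*Step 1: profiles.* An assignment divides $W$ into $2^k$ possibly empty *cells*, according to the truth values of the letters. The *head* of a nonempty cell is its set of $\preceq_\Psi$-minimal worlds. The *profile* of the state and assignment records:

- which cells are nonempty, and which of these equal their heads;
- how the heads are ordered in $\Psi$, and in $\Psi*\neg A$ and $\Psi\div A$ for every union of cells $A$.

By CR∗1, CR∗2 and F2, all these tpos agree within each cell. By MIN and F1, the models of a belief set reached in at most two steps form a union of heads, and the profile determines which. The model set of any belief term therefore meets each cell in nothing, its head or the whole cell. So the profile determines the truth value of $\varphi$. We list the candidate profiles that falsify $\varphi$, and must decide whether one is realised.

Fix a candidate. Represent the prior tpo by the word whose $i$th symbol is the set of cells meeting $S_i$. Every nonempty word of nonempty sets of cells arises in this way, since worlds can be duplicated within a level and cell to make $|W|$ a power of two.

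If $A$ is $\emptyset$ or $W$, both operations leave the tpo unchanged. For each other union of cells $A$, we must choose $g,g^+$ satisfying REV. These choices are independent for different $A$, and any family of choices extends to a system, as in the proof of Proposition 1.

*Step 2: a normal form for revision.* Fix $A$. Call $x$ a *key* if $N_x$ contains a head. There are at most $2^k$ keys, and $1$ is one of them. Given the word, the part of the profile concerning $A$ depends only on the values of $g,g^+,h,h^+$ at keys.

Call $x$ a *jump* if $g(x)>h^+(x-1)$. Let $I$ consist of the keys together with, for each key, the last jump at or before it, if there is one. So $|I|\le2^{k+1}$. Define $\tilde g,\tilde g^+$ to agree with $g,g^+$ on $I$, and for $x\notin I$ put
$$\tilde g(x)=\tilde g^+(x)=g^+(x'),$$
where $x'$ is the largest element of $I$ below $x$. This pair satisfies REV, and $\tilde g\le g$. Let $\tilde h,\tilde h^+$ describe the resulting contraction. The recurrence of Proposition 2 is monotone, so $\tilde h^+\le h^+$.

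At a jump $x\in I$, we therefore have $\tilde h(x)=g(x)=h(x)$, and so $\tilde h^+(x)=h^+(x)$. If $x$ is not a jump and $\tilde h^+(x-1)=h^+(x-1)$, then both $\tilde h(x)$ and $h(x)$ equal this common value, and again $\tilde h^+(x)=h^+(x)$. Starting from the last jump at or before a key, or from $0$ if there is none, we conclude that the two contractions agree at every key.

So we may assume that revision has the form just described, for some set $I=\{x_1<\dots<x_t\}$ that contains the keys and has $t\le2^{k+1}$.

*Step 3: expressing the normal form.* Let $i_s$ be the index of the level containing $N_{x_s}$. Then
$$x_s=\nu(i_s),\qquad p(x_s)=\alpha(i_s-1),\qquad p^+(x_s)=\alpha(i_s).$$
REV need only be imposed on $I$, with $g^+(x_{s+1}-1)=g^+(x_s)$. Elsewhere it follows, since $g^+(x_s)\le p^+(x_s)\le p(x)$ for $x>x_s$.

We have $g^+(x_s)\le\min\{g(x_s)+1,p^+(x_s)\}\le h^+(x_s)$, and $h^+$ is nondecreasing. So there are no jumps outside $I$, and for $x_s<x<x_{s+1}$,
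$$h^+(x)-x=\min\{h^+(x-1)-(x-1),\;p^+(x)-x\}.$$
Unrolling this gives
$$h^+(x_{s+1}-1)=x_{s+1}-1+\min\Big\{h^+(x_s)-x_s,\ \min_{i_s\le j<i_{s+1}}\big(\alpha(j)-\nu(j)\big)\Big\}.$$
Indeed, $p^+(x)-x=\alpha(j)-\nu(j)$ when $S_j$ contains $N_x$. Including $j=i_s$ is harmless because $h^+(x_s)\le p^+(x_s)$. Including levels contained in $A$ is harmless because $\alpha-\nu$ increases at them.

Together with Proposition 2 at the points of $I$, this determines $h$ and $h^+$ on $I$ from the chosen values of $g$, prefix sums and window minima.

The remaining requirements are linear conditions on these quantities and on further prefix sums. We must specify the first position $i$ of each cell and whether it occurs again, require that each $S_{i_s}$ meets $\neg A$, and require that the first position of every nonempty cell within $\neg A$ is among the $i_s$. The order of the heads is then given by comparing first positions, and by comparing the layer numbers $\alpha(i)$ of heads within $A$ with $g,g^+,h,h^+$ at keys.

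Thus, for each profile and each choice of the numbers $t$, one for every $A$, realisability is an instance of Lemma 1. The number and size of these instances are elementary in $|\varphi|$, and a single VASS can choose among them. For $\mathsf{STQL}$, add the conditions $g(x_s)=g^+(x_s)=0$. ∎

**Theorem 3** (three steps).

**Proof.** In $\mathsf{STQ}$ and $\mathsf{STQL}$, invalidity is recursively enumerable for any number of steps, by searching through the tables defined in the proof of Proposition 1. It remains to prove hardness.

A *Wang tile* is a unit square with coloured edges. We use the following problem: can copies of the tiles in a given finite set fill some rectangle, without rotation, so that adjacent edges match and the boundary is white? This is $\Sigma^0_1$-hard, by a reduction from Post's Correspondence Problem [Yang, 2014, Lemma 3.2]. Yang's larger tiles can be cut into unit squares by giving each cut edge a new colour.

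*From tilings to words.* Let $K$ consist of all tiles with some subset of their white edges *marked*. For $c$ without a right mark, let $H(c)$ be the set of symbols that fit to its right and have the same top and bottom marks. For $c$ without a top mark, let $V(c)$ be the set of symbols that fit above it and have the same left and right marks. Call a word a *grid word* if there are $s_H,s_V\ge1$ such that:

- **(G1)** Some symbol in it has left and bottom marks.
- **(G2)** If position $i$ carries a symbol $c$ without a right mark, then position $i+s_H$ exists and carries a symbol in $H(c)$.
- **(G3)** If position $i$ carries a symbol $c$ without a top mark, then position $i+s_V$ exists and carries a symbol in $V(c)$.

A tiled rectangle gives a grid word. Mark exactly its boundary edges and list its rows from the bottom, with $s_H=1$ and $s_V$ equal to the width. Both shifts are at most the length of the word.

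Conversely, take a grid word and a position $i_0$ as in G1. Let $c(x,y)$ be the symbol at $i_0+xs_H+ys_V$. Since the word is finite, G2 gives a least $x_0\ge0$ for which $c(x_0,0)$ has a right mark, and G3 gives a least $y_0\ge0$ for which $c(0,y_0)$ has a top mark.

We claim that, for $0\le y\le y_0$, the row $c(0,y),\dots,c(x_0,y)$ exists and has a right mark exactly at $x_0$. This holds for $y=0$. If it holds for $y$, then by G2 the row matches horizontally, and all its symbols have the same top and bottom marks. If also $y<y_0$, none has a top mark. So by G3 the next row exists, fits above it, and inherits its left and right marks. The rows thus form a tiled rectangle whose boundary edges are all marked, and hence white.

*From words to postulates.* Let $\chi$ contain TAPE and the statement $\bigvee_cC_c<_\Psi E$, where $c$ ranges over the symbols with left and bottom marks. This expresses G1. To express G2, take a new letter $P$, put $\Phi=\Psi\div P$, and add:

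- **(S1)** SPLIT$(P)$, $\quad E\wedge\neg P<_{\Psi*\neg P}P$, $\quad E\wedge\neg P<_\Phi E\wedge P$.
- **(S2)** For each $c$ without a right mark, $\quad\#_\Phi(X_c\vee Y_c,\,E\wedge P)\doteq\#_\Phi(Y_c,\,E\wedge\neg P)$,

where $X_c=C_c\wedge P$ and $Y_c=\neg P\wedge\bigvee_{c'\in H(c)}C_{c'}$. Add the analogous statements for G3, with another new letter in place of $P$. Then $\neg\chi$ is a three-step membership postulate.

Suppose that $\chi$ holds in a system in $\mathsf{STQ}$. By Proposition 5, $P$ splits each of $S_b,\dots,S_e$. So on these levels its backlog has a constant value $s$, and $\alpha$ increases by one at each. By the guard and Proposition 3, for $b\le i,j\le e$,
$$S_i\cap P\ \text{ is tied in }\Phi\text{ with }\ S_j\cap\neg P\quad\text{iff}\quad j=i+s.\tag{†}$$
The last conjunct of S1 gives $s\ge1$. It also shows that every level counted on the right of S2 is counted on the left. By Proposition 4, the two sides therefore count the same levels.

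Let the tape level $S_i$ carry a symbol $c$ without a right mark. By F2, the $\Phi$-level containing $S_i\cap P$ is counted on the left. So it contains a $Y_c$-world and lies strictly below all $(E\wedge\neg P)$-worlds. That world satisfies $T$, so by F2 it belongs to some $S_j$ with $b\le j<e$. This tape level carries a symbol in $H(c)$, and $j=i+s$ by (†). Hence G2 holds. The same argument gives G3, so the tape carries a grid word.

Conversely, take the grid word of a tiled rectangle, of length $n$, and its standard model. Interpret the two new letters by $P_{s_H}$ and $P_{s_V}$. TAPE and the statement for G1 hold. The backlog of $P_s$ equals $s$ on $S_b,\dots,S_e$, so S1 and (†) hold.

By G2, every $X_c$-world is tied in $\Phi$ with a $Y_c$-world. All $Y_c$-worlds lie strictly below $E\wedge\neg P$. So the two numbers in S2 are equal, and they are at most $n$. By Proposition 3, each world $(j,0)$ with $j\ge b$ is tied with $(j-s,1)$. Hence all the sentences in S2 have $\Phi$-rank at least $b-s>n+1$, and Proposition 4(b) supplies the markers. The statements for G3 are satisfied in the same way. So $\chi$ holds in a system in $\mathsf{STQL}$.

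Thus $\neg\chi$ is valid in $\mathcal K$ iff the tiles fill no rectangle with a white boundary. ∎

**Corollary 1** (counterexamples and proof systems).

**Proof.** Given a bound $f$ as in (a), we could decide validity by inspecting all tables with at most $2^{f(n)}$ worlds. For primitive recursive $f$, this would be a primitive recursive procedure, contradicting Theorem 1. For computable $f$ and three steps, it would contradict Theorem 3. Part (b) holds because a $\Pi^0_1$-hard set is not recursively enumerable. ∎
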